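# Fixed Prices versus Price Mixtures in Microtask Crowdsourcing: The Optimal Regret Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester with a budget posts prices for unit-value tasks to $N$ i.i.d. workers. Neither the acceptance curve nor a price range is known. Regret can be measured against the best fixed price or against the best mixture of prices, whose value we denote by $V$. We determine, up to absolute constants, which pairs of worst-case regrets can be guaranteed together. With continuous prices, regret $r$ against the fixed price, for $r$ between orders $\sqrt V$ and $V^{2/3}$, permits regret of order $V/\sqrt r$ against the mixture, and no less. We also find the whole frontier on a price grid. For a fixed grid and a fixed budget per worker, the absence of a price range raises the minimax regret against the mixture from $O(\sqrt N)$ to $\Theta(\sqrt{N\log N})$. A one-parameter mechanism attains the frontier. Its guarantees hold for every monotone acceptance curve with $V\ge1$. The lower bounds concern markets whose value lies in $[v,2v]$, where $v\le N/4$ is large and, on a grid, the budget divided by $v$ is a grid price of at least two steps.

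## 1 Introduction

Microtask platforms let a requester buy many small pieces of work at posted prices. The requester has a limited budget and sees only whether each offer is accepted. A good price must therefore be learned while the budget is being spent [Slivkins and Vaughan, 2014].

Research on this problem has used two benchmarks. Singla and Krause [2013] and Hu and Zhang [2017] compete with the best fixed price. Badanidiyuru *et al.* [2013] compete with the best mixture of prices, which can hire up to twice as many workers. Hu and Zhang observe that the best fixed price lies where an unknown increasing curve meets a known decreasing one, so it can be found without a price range. They also argue that pursuing the mixture takes extra exploration, and that this explains why such mechanisms did worse in their experiments.

Their argument leaves two questions open. First, is the extra exploration unavoidable, or can one mechanism be optimal against both benchmarks? Second, does the absence of a price range remain harmless when the benchmark is the mixture?

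We answer both questions up to constant factors. Let $V$ be the value of the best mixture, and let $G$ be its gain over the best fixed price.

- **The frontier (Theorem 8).** We find the least regret against the mixture that is compatible with a given regret against the fixed price. The two minimax rates cannot be attained together.
- **The blind window (Theorems 3 and 8).** The conflict is confined to markets whose gain $G$ lies in a certain interval, and we locate both of its ends. Outside it, our mechanism attains both minimax rates at once.
- **The price range (Theorem 9).** For a fixed grid and a fixed budget per worker, having no price range costs a factor of at least order $\sqrt{\log N}$ against the mixture.

The table gives the orders of magnitude in the two extreme cases. The last two columns assume regret $O(\sqrt V)$ against the fixed price, which is the smallest possible order.

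| Prices | Minimax regret against the mixture | Best compatible regret against the mixture | Blind window for $G$ |
|---|---|---|---|
| Continuous | $V^{2/3}$ | $V^{3/4}$ | $V^{2/3}$ to $V^{3/4}\sqrt{\log V}$ |
| Grid, with a bounded number of steps per hire | $\sqrt{V\log V}$ | $\sqrt V\log V$ | $\sqrt{V\log V}$ to $\sqrt V\log V\log\log V$ |

The upper bounds require only i.i.d. arrivals, a monotone acceptance curve and $V\ge1$. The lower bounds hold for large markets under the conditions of Theorem 2.

## 2 Related Work

Badanidiyuru *et al.* [2012] give a constant-factor approximation for budgeted posted pricing with i.i.d. costs. Charalampopoulos *et al.* [2025] obtain a constant factor for submodular values in random order. Singla and Krause [2013] and Hu and Zhang [2017] prove logarithmic regret against a fixed grid price, with constants that depend on the worker model. Our bounds are instead uniform over models. Against the mixture, Badanidiyuru *et al.* [2013] obtain regret $\tilde O(N/B^{1/4})$ for budget $B$ and costs in $[0,1]$, without a lower bound specific to procurement. Slivkins and Vaughan [2014] note that the optimality of the known procurement bounds was unclear. None of these works studies the trade-off between the two regrets.

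The closest trade-offs arise in bandits without budgets. Lattimore [2015] determines the cost of favoring a designated arm. Locatelli and Carpentier [2018] and Hadiji [2019] determine the cost of adapting to smoothness. Our exponent curve for continuous prices coincides with Hadiji's curve for Lipschitz rewards. In our problem, however, both guarantees apply to the same class of models, and the favored action is unknown. Qian and Wei [2026] reconcile static and dynamic regret in a different bandit model. As in our analysis, gains over the weaker benchmark pay for exploration.

Several of our tools are borrowed. The lower bound uses the hidden-bump method of Kleinberg and Leighton [2003], which we spread over many price scales. Our fixed-price rule is a stochastic approximation [Robbins and Monro, 1951] of Hu and Zhang's crossing point, and it resembles the pacing rule of Gao *et al.* [2021]. Our mixture learner combines the Lagrangian approach of Immorlica *et al.* [2019], the square-root potential of Audibert and Bubeck [2009], and a reciprocal price mesh as in Badanidiyuru *et al.* [2013]. Feng *et al.* [2026] also test a budgeted learner and control its upward fluctuations by duality.

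## 3 Modeling of Microtask Crowdsourcing

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

### 3.1 Requester and Worker Models

There are $N$ workers, a budget $B$ and a price step $\delta\ge0$. The allowed prices are the nonnegative multiples of $\delta$, or all nonnegative reals if $\delta=0$. We write $\lfloor z\rfloor_\delta$ for the largest allowed price not above $z$.

Workers arrive one at a time. Each accepts a price $p$ with probability $F(p)$, independently of the past. The *model* $F$ is nondecreasing with $F(0)=0$, and is otherwise arbitrary.

A mechanism knows $N$, $B$ and $\delta$, and may randomize. It never offers more than its remaining budget. Let $H$ be the number of workers it hires.

### 3.2 Benchmarks, Metrics and Basic Features

A *plan* assigns real numbers $n_i\ge0$ of offers to finitely many allowed prices $p_i$, subject to $\sum n_i\le N$ and $\sum n_ip_iF(p_i)\le B$. The two benchmarks are
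$$U=\sup_{p>0\text{ allowed}}\min\{NF(p),B/p\},\qquad V=\sup_{\text{plans}}\sum_i n_iF(p_i).$$
The gain from mixing is $G=V-U$. The two regrets are
$$R_{\rm fix}=U-\mathbb EH,\qquad R_{\rm mix}=V-\mathbb EH=R_{\rm fix}+G.$$

In all algorithms and proofs we rescale money so that $B=N$. We assume $U>0$ and put
$$\theta=N/U=\inf_p\max\{p,1/F(p)\}\ge1.$$

**Theorem 1.**

(a) $F(\lfloor z\rfloor_\delta)\ge1/\theta$ for $z>\theta$, and $F(\lfloor z\rfloor_\delta)\le1/\theta$ for $z<\theta$.

(b) $U\le V\le2U$.

(c) Every mechanism, even one that knows $F$, satisfies $\mathbb EH\le V$ and $\mathbb E(H-V)_+^2\le V$.

(d) If $F$ is known, some mechanism hires $V-O(\sqrt V+1)$ workers in expectation, and some fixed price hires $U-O(\sqrt U+1)$.

*Proof.* (a) If $\theta<\theta'<z$, some allowed $p\le\theta'$ has $F(p)\ge1/\theta'$. Let $\theta'\downarrow\theta$. The second claim follows directly from the definition of $\theta$.

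(b) Plans with one price give $U\le V$. In any plan, prices below $\theta$ yield at most $N/\theta$ hires by (a). The other prices yield at most $N/\theta$ hires because of the budget.

(c) The value $V$ is concave and nondecreasing in the budget. Let $\lambda\ge0$ be a supergradient at $B$. Then $NF(p)\le V+\lambda(NpF(p)-B)$ for every allowed $p$, including $p=0$.

Let $X_t$ indicate that worker $t$ accepts the offer $p_t$. The variable $X_t(1-\lambda p_t)_+$ lies in $[0,1]$ and has conditional mean at most $(V-\lambda B)/N$. Since $H\le\lambda B+\sum_tX_t(1-\lambda p_t)_+$, the difference $H-V$ is at most a centered martingale of variance at most $V$.

(d) Plans have two constraints, so there are near-optimal plans with at most two prices. Offer $p_i$ to $\lfloor n_i\rfloor$ workers, stopping after $\lfloor h_i\rfloor$ hires, where $h_i=n_iF(p_i)$. This is feasible and yields at least $h_i-\sqrt{h_i}-2$ expected hires. The same argument applies to a single price. ∎

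A *block* is a group of $\ell$ consecutive workers with its own budget $\ell$. It has the same $\theta$ as the whole market, and its benchmarks are $U_\ell=U\ell/N$ and $V_\ell=V\ell/N$. Its *loss* is $V_\ell$ minus its expected number of hires.

### 3.3 The Rates

Let $K=B/(\delta V)\in[1,\infty]$ be the budget per hire, counted in price steps. Define
$$d(\varepsilon)=K\ln\Big(1+\frac1{K\varepsilon}\Big),\qquad Q(\varepsilon)=\frac{d(\varepsilon)}\varepsilon,\qquad \psi=Q^{-1},$$
with $d(\varepsilon)=1/\varepsilon$ when $\delta=0$. We will see that $Q(\varepsilon)$ is the number of hires that must be given up to detect a gain of $\varepsilon V$. Define $\rho$, and $W(r)$ for $r\le\rho$, by
$$\rho=V\psi(\rho),\qquad W(r)=V\psi\Big(\frac r{\ln(e\rho/r)}\Big).$$
Explicitly,
$$\psi(r)\asymp\begin{cases}r^{-1/2},&r\le K^2,\\ \frac Kr\ln\frac{er}{K^2},&r\ge K^2,\end{cases}\qquad \rho\asymp\begin{cases}V^{2/3},&V\le K^3,\\ \sqrt{KV\ln\frac{eV}{K^3}},&V\ge K^3.\end{cases}\tag1$$

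For $a\ge1$, concavity of the logarithm gives
$$d(\varepsilon)/a\le d(a\varepsilon)\le d(\varepsilon),\qquad \psi(r)/a\le\psi(ar)\le\psi(r)/\sqrt a.\tag2$$
Replacing $K$ by $aK$ turns $d(\varepsilon)$ into $a\,d(a\varepsilon)$. Hence constant-factor changes in $K$, $V$ and $r$ change $\psi$, $\rho$ and $W$ by constant factors.

Finally, $d(\varepsilon)\le1/\varepsilon$ always, and $d(\varepsilon)\ge\ln2$ for $\varepsilon\le1$. It follows that $\psi(r)\le r^{-1/2}$, and that $\sqrt{V\ln2}\le\rho\le V^{2/3}$ when $V\ge1$.

## 4 Design of the Posted-Price Mechanism

We design one subroutine for each benchmark, and then a test that chooses between them. All proofs are in Section 5.

### 4.1 Tracking the Fixed Price

The first subroutine offers the budget accrued so far, divided by the number of hires that an acceptance would bring the total to.

> **Algorithm 1: TRACK.** Offer the $t$-th worker of the block the price $\lfloor t/k\rfloor_\delta$, where $k-1$ is the number of hires so far in the block. Stop if this price exceeds the block's remaining budget.

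### 4.2 Learning the Mixture

The second subroutine receives an accuracy $\varepsilon\in(0,1]$ and an integer $u$ that estimates $\theta$. It counts both money and workers in units of $u$. A block of length $\ell$ thus has $n=\ell/u$ units of each.

Take the numbers $0$, $1$, $j\varepsilon$ and $1/(j\varepsilon)$ for integers $1\le j\le1/\varepsilon$. Replace each such number $x$ by $\lfloor ux\rfloor_\delta/u$, and call the resulting set $\mathcal X$.

An *attempt* at $x>0$ offers the price $ux$ until one worker accepts or $u$ workers have refused. It returns a hire indicator $Y$, uses $T\le1$ units of workers, and costs $xY$ units of money. An attempt at $0$ does nothing, so $Y=T=0$.

Define
$$\Delta=\Big\{\text{distributions }w\text{ on }\mathcal X:\ \sum_xw_xx\le2\Big\},\qquad \Phi(w)=-2\sum_x\sqrt{w_x}.$$
The bound on the mean price is what makes an unbounded price range manageable. The Bregman divergence of $\Phi$ is $D(w',w)=\sum_x(\sqrt{w'_x}-\sqrt{w_x})^2/\sqrt{w_x}$. Put
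$$\Lambda=130,\quad M=\lceil262n\rceil,\quad \beta=n/M,\quad \eta=M^{-1/2},\quad \phi(S)=\Lambda\min\{1,e^{\varepsilon S}\}.$$

> **Algorithm 2: MIX$(u,\varepsilon)$.** Set $S^1=S^2=0$ and $w_1=\arg\min_\Delta\Phi$. For $t=1,\dots,M$, while at least $1/\varepsilon$ units of money and one unit of workers remain:
>
> 1. Set $\lambda_t=\phi(S^1)$ and $\mu_t=\phi(S^2)$. Draw $x_t\sim w_t$.
> 2. If $\lambda_tx_t\le1$, make an attempt at $x_t$ and observe $(Y_t,T_t)$. Otherwise set $Y_t=T_t=0$.
> 3. Add $g^1_t=x_tY_t-\beta$ to $S^1$, and add $g^2_t=T_t-\beta$ to $S^2$.
> 4. Set $L_t=1-(1-\lambda_tx_t)Y_t+\mu_tT_t$ and $\hat L_{t,x}=L_t\mathbf 1\{x=x_t\}/w_{t,x}$.
> 5. Set $w_{t+1}=\arg\min_{w\in\Delta}\{\eta\langle w,\hat L_t\rangle+D(w,w_t)\}$.

### 4.3 Posted-Price Mechanism

The parameter $\alpha\in[1,\infty]$ selects a point on the frontier. The absolute constant $A\ge1$ is fixed in Section 5.2.

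> **Algorithm 3: The mechanism, with inputs $N,B,\delta,\alpha$.**
>
> 1. Run TRACK on blocks of lengths $\ell=1,2,4,\dots$ until a block yields at least $N/\ell$ hires. Set $u=\lceil4\ell^2/N\rceil$. Compute $\psi$ and $\rho$ from $\hat V=N/u$ and $\hat K=u/\delta$. Set $r=\min\{\alpha\hat V^{1/2},\rho\}$. If $r\ge\rho/100$, go to Step 4.
> 2. Let $J=\lfloor\log_2r\rfloor$ and $j^*=\lceil\log_2\ln(e\rho/r)\rceil$. For each level $j=J,J-1,\dots,0$:
>    - Set $q_j=r2^{-j}$ and $\varepsilon_j=\psi(q_j)$. Set $m_j=j+1$, except that $m_{j^*}=2^{j^*+1}$.
>    - Perform $2m_j-1$ trials. A trial runs TRACK and MIX$(u,\varepsilon_j)$ on two fresh blocks of length $\lceil uq_j/\varepsilon_j\rceil$. It is *positive* if the hires of MIX exceed those of TRACK by more than $Aq_j$.
>    - If at least $m_j$ trials are positive, the level *passes*. In that case go to Step 4.
> 3. Run TRACK on the block of all remaining workers, and end.
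> 4. Run MIX$(u,\psi(\rho))$ on the block of all remaining workers.

The mechanism halts if a block does not fit or a parameter is out of range. Each block keeps to its own budget, so the total budget is always respected. The tests run from coarse to fine, so that a large gain is noticed before many workers have been assigned to TRACK.

## 5 Theoretical Analysis

### 5.1 A Lower Bound for Every Mechanism

**Theorem 2.** Let $1\le v\le N/4$. Assume that $\delta=0$ or that $K=B/(\delta v)$ is an integer with $K\ge2$, and compute $Q$ from this $K$. Suppose a mechanism has $R_{\rm fix}\le r$ on every model with $U=V=v$. Then:

(a) $r\ge c\sqrt v$.

(b) For every $g\in[96r,v/128]$ there is a model with $U=v$ and $g/4\le G\le2g$ on which
$$R_{\rm mix}\ge c\,g\exp\big(-Cr/Q(g/v)\big).$$

*Proof.* Put $\theta=N/v\ge4$ and write prices as $\theta x$. On a grid, the allowed values of $x$ are the multiples of $1/K$. In these units the budget is $v$.

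(a) Let $F(\theta x)=\mathbf 1\{x\ge1\}/\theta$. Then $U=V=v$. Under the natural coupling, $H\le\min\{v,Z\}$ with $Z\sim\mathrm{Bin}(N,1/\theta)$. Thus $r\ge\frac12\mathbb E|Z-v|$. The variance of $Z$ is at least $3v/4$, and its fourth central moment is at most $4v^2$. Hölder's inequality gives $\mathbb E|Z-v|\ge c\sqrt v$.

(b) We describe a model by a nonincreasing function $y$, through $F(\theta x)=1/(\theta y(x))$. Every mechanism satisfies
$$\mathbb E\sum_{\rm hires}y(x)\le v,\qquad S:=\sum_{\rm hires}x\le v.\tag3$$
The first inequality holds because each offer contributes at most $1/\theta$ in expectation. Plans satisfy the same two inequalities.

*The models.* Put $\varepsilon=g/v$. Let $h\le1$ be the smallest allowed value with $h\ge64\varepsilon$. Set
$$\bar x=\sqrt{h/(4\varepsilon)}\ge4,\qquad s=1/(2\bar x),\qquad y^\circ(x)=1-s(x-1).$$
Choose an allowed $a\in(0,1/2]$. The *support* consists of $a$, $1$, and the points $x_i=1+ih\le\bar x$ with $i\ge1$. In each model, $y=\infty$ below $a$, and $y$ is constant from each support point up to the next and beyond the last.

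- Model $0$ has $y=y^\circ$ at $a$ and at $1$, and $y(x_i)=y^\circ(x_i)+\varepsilon x_i$.
- Model $i$ differs from model $0$ at one support point, where $y(x_i)=y^\circ(x_i)-\varepsilon x_i$.

These functions are nonincreasing. Indeed, $y^\circ$ drops by $sh=2\varepsilon\bar x$ over each step of length $h$, and each perturbation has size at most $\varepsilon\bar x\le1/16$. Also $7/16\le y\le9/8$ on the support, so $F\le4/7$. Every model has $U=v$.

Rounding an offer down to the support, or to zero, saves money and changes no acceptance probability. We may therefore assume that mechanisms and plans use only these prices.

We also need the estimate
$$\sum_i\frac1{x_i}\ge\frac1h\ln\frac{\bar x}2=\frac1{2h}\ln\frac h{16\varepsilon}\ge c\,d(\varepsilon).\tag4$$
For the last step, if $64\varepsilon\ge1/K$, use $h\le128\varepsilon$ and $d(\varepsilon)\le1/\varepsilon$. Otherwise use $h=1/K$ and $1/(K\varepsilon)>64$.

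*Little exploration is possible in model 0.* Let $S_i$ be the part of $S$ spent at $x_i$. In model $0$, the quantity $y(x)+sx$ equals $1+s$ at $a$ and at $1$, and equals $1+s+\varepsilon x_i$ at $x_i$. By (3),
$$(1+s)\,\mathbb E_0H+\varepsilon\sum_i\mathbb E_0S_i\le(1+s)v.$$
The same computation for plans shows that $V=v$. Hence the hypothesis applies, and $\varepsilon\sum_i\mathbb E_0S_i\le2r$.

Let $\mathrm{KL}_i$ be the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)$ between the laws of the history. Only offers at $x_i$ contribute to it. The Bernoulli bound $\mathrm{kl}(f,f')\le(f-f')^2/(f'(1-f'))$ shows that each contributes at most $CF_0(\theta x_i)(\varepsilon x_i)^2$. The expected number of hires at $x_i$ is $\mathbb E_0S_i/x_i$, so the chain rule gives
$$\mathrm{KL}_i\le C\varepsilon^2x_i\,\mathbb E_0S_i.$$
Therefore $\sum_i\mathrm{KL}_i/x_i\le C\varepsilon r$. By (4), we can fix an $i$ with $\mathrm{KL}_i\le Cr/Q(\varepsilon)$.

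Let $E=\{H\le3v/2,\ S_i\le v/8\}$. Markov's inequality gives $\mathbb P_0(E)\ge1-2/3-16r/g\ge1/6$. Data processing gives $\mathrm{KL}_i\ge\mathbb P_0(E)\ln(1/\mathbb P_i(E))-\ln2$. Thus
$$\mathbb P_i(E)\ge2^{-6}\exp(-Cr/Q(\varepsilon)).\tag5$$

*The event $E$ is costly in model $i$.* Put $\kappa=\varepsilon x_i/(x_i-a)\in[\varepsilon,2\varepsilon]$ and $\tau=1+s+\kappa a\in[1,2]$. On the support of model $i$,
$$y(x)+(s+\kappa)x=\tau+\Gamma(x),$$
where $\Gamma(a)=\Gamma(x_i)=0$ and $\Gamma(x)\ge\kappa(x-a)$ for $x\ne x_i$.

By (3), $V\le(1+s+\kappa)v/\tau$. Since $y(a)>a$ and $y(x_i)<x_i$, some plan on $\{a,x_i\}$ exhausts both resources, and it attains this bound. Hence $G=\kappa(1-a)v/\tau\in[g/4,2g]$.

Applying (3) to the mechanism gives
$$\tau R_{\rm mix}\ge\mathbb E_i\Big[\sum_{\rm hires}\Gamma(x)+(s+\kappa)(v-S)\Big].$$
The bracket is always nonnegative. It is also at least
$$\kappa(S-S_i-aH)+\kappa(v-S)=\kappa(v-S_i-aH),$$
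which is at least $\kappa v/8$ on $E$. So $R_{\rm mix}\ge g\,\mathbb P_i(E)/16$, and (5) completes the proof. ∎

### 5.2 Regret of the Mechanism

**Theorem 3.** Fix any $N$, $B$, $\delta$ and $\alpha\in[1,\infty]$, and any model with $V\ge1$. Let $r=\min\{\alpha\sqrt V,\rho\}$. Algorithm 3 satisfies:

(a) $R_{\rm fix}\le Cr$.

(b) $R_{\rm mix}\le CV\psi(r)$.

(c) $R_{\rm mix}\le C\rho$ whenever $G\le\rho$ or $G\ge CW(r)$.

We prove this theorem by analyzing, in turn, the two subroutines, the scale estimate and the trials.

**Theorem 4.** On a block with $n=U_\ell$, TRACK satisfies $\mathbb EH\ge n-C\sqrt n$. For every $z>0$ it also satisfies
$$\mathbb P(|H-n|\ge z)\le C(n+z)/z^2.$$

*Proof.* Run the pricing rule forever without a budget. Let $t_k$ be the time of the $k$-th hire, with $t_0=0$. Let $\xi$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $\theta$. Its variance is at most $\theta^2$.

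While the rule waits for hire $k$, Theorem 1(a) shows that the acceptance probability is at least $1/\theta$ for $t>k\theta$, and at most $1/\theta$ for $t<k\theta$. Given the past, $t_k$ is therefore stochastically at most $\max\{t_{k-1},k\theta\}+\xi$, and stochastically at least $\min\{t_{k-1}+\xi,k\theta\}$. Define
$$a_k=(t_k-(k+1)\theta)_+,\qquad b_k=(k\theta-t_k)_+.$$
These are conditionally dominated by $(a_{k-1}+\xi-\theta)_+$ and $(b_{k-1}+\theta-\xi)_+$, respectively. Hence $a_k^2-k\theta^2$ and $b_k^2-k\theta^2$ are supermartingales starting at zero.

The tail bound is trivial for $z\le1$, so let $z>1$. For the upper tail, put $k=\lceil n+z\rceil$. If $H\ge k$, then $t_k\le\ell=n\theta$, so $b_k\ge z\theta$. This has probability at most $k/z^2$.

The lower tail and the bound on the mean are trivial if $n<1$. For $n\ge1$, let
$$Z=1+\frac1\theta\max_{k\le n}a_k+\frac1\theta\sum_{1\le k\le n}\frac{a_k+\theta}k.$$
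Every positive integer $k\le n-Z$ satisfies $t_k\le\ell$ and $\sum_{j\le k}t_j/j\le\ell$. Prices do not decrease between hires, so all offers up to hire $k$ are affordable. Thus $H\ge n-Z-1$.

The maximal inequality for the nonnegative supermartingale $a_k^2+(n-k)\theta^2$ gives $\mathbb P(\max_{k\le n}a_k\ge z\theta)\le n/z^2$. By Minkowski's inequality, the last term of $Z$ has $L^2$ norm at most $\sum_{k\le n}2/\sqrt k\le4\sqrt n$. Hence $\mathbb P(Z+1\ge z)\le Cn/z^2$. Integrating this tail gives $\mathbb E(Z+1)\le C\sqrt n$. ∎

**Theorem 5.** Suppose $\theta\le u\le65\theta$. Let $n=\ell/u$, and compute $d$ and $Q$ from $\hat K=u/\delta$. Then MIX$(u,\varepsilon)$ satisfies
$$\mathbb E|H-V_\ell|\le C(\varepsilon n+Q(\varepsilon)).$$

*Proof.* Write $d=d(\varepsilon)$ and $f_x=uF(ux)$. Theorem 1(b) gives $V_\ell\le\Lambda n$ and $K\le\hat K\le\Lambda K$.

*Step 1: a comparator in $\Delta$.* Describe a plan by its hires $h_x$. Its constraints are $\sum h_x/f_x\le n$ and $\sum h_xx\le n$. Start from a plan of value at least $V_\ell-\varepsilon n$. Let $x'$ denote the smallest element of $\mathcal X$ that is at least $x$.

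- If $x\le1$, then $x'\le x+\varepsilon$. Move the $h_x$ hires to $x'$.
- If $1<x\le1/\varepsilon$, then $1/x'\ge1/x-\varepsilon$. Replace the $h_x$ hires by $h_xx/x'$ hires at $x'$.
- If $x>1/\varepsilon$, drop the $h_x$ hires.

No change increases the use of workers, because $F$ is monotone. The first kind of change adds at most $\varepsilon\Lambda n$ to the cost. The other two add no cost and lose at most $\varepsilon\sum h_xx\le\varepsilon n$ hires. After division by $1+\Lambda\varepsilon$, we have a feasible plan on $\mathcal X$ of value $V'$, with $V_\ell-C\varepsilon n\le V'\le V_\ell$. From now on, $h_x$ refers to this plan.

An attempt at $x$ succeeds with probability $s_x=1-(1-F(ux))^u\ge\frac12\min\{1,f_x\}$. By Wald's identity, its mean use of workers is $s_x/f_x$ when $f_x>0$. We have
$$\sum h_x/s_x\le2\sum h_x+2\sum h_x/f_x\le M.$$
So we can set $w^*_x=h_x/(Ms_x)$ at the prices used by the plan, and put the remaining mass on $0$. For $x>1$, Theorem 1(a) gives $f_x\ge1$. Therefore $\sum w^*_xx\le1+2n/M\le2$, and $w^*\in\Delta$. An attempt drawn from $w^*$ satisfies
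$$\mathbb EY=V'/M,\qquad \mathbb E[xY]\le\beta,\qquad \mathbb ET\le\beta.\tag6$$

*Step 2: the effective number of prices.* We claim that
$$\sum_{x\in\mathcal X}\frac1{1+x}\le Cd.\tag7$$
For $\delta=0$ this follows from $|\mathcal X|\le4/\varepsilon$. Otherwise let $z=1/(\hat K\varepsilon)$. The point $0$ contributes $1\le2d$. The points in $(0,z]$ are multiples of $1/\hat K$, so they contribute at most $\hat K\ln(1+z)=d$. The other points contribute at most $4/(\varepsilon(1+z))=4\hat Kz/(1+z)\le4d$.

Since $\sum w_x(1+x)\le3$ on $\Delta$, Cauchy–Schwarz now gives $\sum_x\sqrt{w_x}\le C\sqrt d$ for every $w\in\Delta$.

*Step 3: the price weights.* The iterates $w_t$ are strictly positive, because $\Phi$ has infinite slope at zero and $\Delta$ contains a positive vector. The optimality condition for $w_{t+1}$ gives
$$\langle w_t-w^*,\hat L_t\rangle\le\frac{D(w^*,w_t)-D(w^*,w_{t+1})}\eta+\langle w_t-w_{t+1},\hat L_t\rangle-\frac{D(w_{t+1},w_t)}\eta.$$
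We have $0\le L_t\le1+\Lambda$. Apply $w-w'\le2\sqrt w(\sqrt w-\sqrt{w'})$ in each coordinate and complete the square. The last two terms are then at most $\eta\sum_xw_{t,x}^{3/2}\hat L_{t,x}^2$, whose conditional mean is at most $C\eta\sqrt d$. Also $D(w^*,w_1)\le\Phi(w^*)-\Phi(w_1)\le C\sqrt d$.

Let $\sigma\le M$ be the number of iterations performed. Whether iteration $t$ occurs is known before it starts, so
$$\mathbb E\sum_{t\le\sigma}\langle w_t-w^*,\hat L_t\rangle\le C\sqrt{dM}.$$
When $\lambda_tx>1$, skipping the attempt can only decrease $L_t$. By (6), the conditional mean of $\langle w^*,\hat L_t\rangle$ is thus at most $1-V'/M+(\lambda_t+\mu_t)\beta$. Since $\langle w_t,\hat L_t\rangle=L_t$, rearranging gives
$$\mathbb EH\ge\frac{V'}M\mathbb E\sigma+\mathbb E\sum_{t\le\sigma}(\lambda_tg^1_t+\mu_tg^2_t)-C\sqrt{dM}.\tag8$$

*Step 4: the resources.* Let $\Pi(S)=\int_0^S\phi$, so that $\Pi(S)\ge\Lambda S_+-\Lambda/\varepsilon$. For $z\le1/\varepsilon$ we have $\phi'(S+z)\le e\varepsilon\phi(S)$ wherever the derivative exists. Hence, for $g\le1/\varepsilon$,
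$$\Pi(S+g)\le\Pi(S)+\phi(S)g+2\varepsilon\phi(S)g^2.$$
Both $g^1_t$ and $g^2_t$ are at most $1/\varepsilon$. We have $\mu_t(g^2_t)^2\le\Lambda$. Since $Y_t=1$ implies $\lambda_tx_t\le1$, we also have $\lambda_t(g^1_t)^2\le x_t+\Lambda$, which has conditional mean at most $2+\Lambda$. By telescoping, the middle term of (8) is at least
$$\Lambda\,\mathbb E[S^1_++S^2_+]-2\Lambda/\varepsilon-C\varepsilon M,$$
where $S^1$ and $S^2$ take their final values.

If $\sigma<M$, at least $n-1/\varepsilon$ units of one resource have been used. So in all cases $S^1_++S^2_+\ge n(1-\sigma/M)-1/\varepsilon$. Using $\Lambda n\ge V'$ in (8), we obtain
$$\mathbb EH\ge V'-C\big(1/\varepsilon+\varepsilon M+\sqrt{dM}\big)\ge V_\ell-C(\varepsilon n+d/\varepsilon).$$
Finally, Theorem 1(c) gives $\mathbb E(H-V_\ell)_+\le\sqrt{\Lambda n}\le C(\varepsilon n+1/\varepsilon)$. ∎

**Theorem 6.** Suppose $V$ exceeds a sufficiently large absolute constant. With probability at least $1-C/\sqrt V$, Step 1 of Algorithm 3 uses at most $8N/\sqrt U$ workers and returns $\theta\le u\le65\theta$.

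*Proof.* Put $\ell^*=\sqrt{N\theta}=N/\sqrt U$. If $\ell\le\ell^*/2$, then $U_\ell\le N/(4\ell)$. By Theorem 4, this block triggers the stopping rule with probability at most $C\ell/N$. These probabilities sum to at most $C/\sqrt U$.

For the power of two in $[2\ell^*,4\ell^*)$, we have $N/\ell\le U_\ell/4$ and $U_\ell\ge2\sqrt U$. This block fails to trigger the rule with probability at most $C/\sqrt U$.

Outside these events the final length lies in $(\ell^*/2,4\ell^*)$, which gives both claims. ∎

For the rest of this subsection, we assume that $V$ is large and condition on a successful outcome of Step 1. The symbols $d,Q,\psi,\rho,r,W$ now refer to the values computed from $\hat V$ and $\hat K$. Since $V/\Lambda\le\hat V\le V$ and $K\le\hat K\le\Lambda K$, they are within constant factors of the true values.

Suppose Step 2 is entered, so that $\hat V^{1/2}\le r<\rho/100$. Then $j^*\le J$, because $V$ is large. Put $d_j=q_j\varepsilon_j=d(\varepsilon_j)$ and $\gamma=G/\hat V\le\Lambda$. By (2),
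$$\psi(\rho)\le\varepsilon_j\le1,\quad \varepsilon_{j+1}\le2\varepsilon_j,\quad \varepsilon_J\ge c,\quad d_j\ge\max\{\ln2,\,2^{-j}d_0\}.$$

A block at level $j$ has length $un_j$, where $q_j/\varepsilon_j\le n_j\le2q_j/\varepsilon_j$. Since $\sum_jm_j2^{-j}\le6$, all trials together use at most $48ur/\psi(\rho)=48Nr/\rho\le N/2$ workers. Hence they fit.

**Theorem 7.** There is an absolute constant $C_1$, independent of $A$, such that a trial at level $j$ satisfies the following.

(a) If $\gamma\le A\varepsilon_j/4$, it is positive with probability at most $C_1/(Ad_j)$.

(b) If $\gamma\ge2A\varepsilon_j$, it fails to be positive with probability at most $C_1\varepsilon_j/\gamma$.

*Proof.* The two blocks have $V_\ell-U_\ell=\gamma n_j$ and $V_\ell\le\Lambda n_j$.

(a) Here $\gamma n_j\le Aq_j/2$. In a positive trial, MIX exceeds $V_\ell$ by at least $Aq_j/4$, or TRACK falls below $U_\ell$ by that amount. By Theorems 1(c) and 4, the probability is at most $C(n_j+Aq_j)/(Aq_j)^2\le C/(Ad_j)$.

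(b) Here $\gamma n_j\ge2Aq_j$. If the trial is not positive, MIX falls below $V_\ell$ by at least $\gamma n_j/4$, or TRACK exceeds $U_\ell$ by that amount. By Theorems 5 and 4, the probability is at most
$$\frac{Cq_j}{\gamma n_j}+\frac C{\gamma^2n_j}\le\frac{C\varepsilon_j}\gamma+\frac{C\varepsilon_j^2}{\gamma^2d_j}\le\frac{C\varepsilon_j}\gamma.\qquad∎$$

*Proof of Theorem 3.* For bounded $V$ the claims hold after enlarging $C$. For large $V$, Theorem 6 shows that Step 1 and its failure event together add $O(\sqrt V)=O(r)$ to either regret.

By Theorem 5, Step 4 has loss at most $C_2\rho$, where $C_2$ does not depend on $A$. This settles the case $r\ge\rho/100$, so assume that Step 2 is entered. Fix
$$A=\max\{1,4C_2,32C_1\},\qquad C_3=\max\{2A,4C_1\}.$$

Among $2m-1$ independent events, each of probability at most $p$, at least $m$ occur with probability at most $(4p)^m$. So Theorem 7(b) gives
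$$\mathbb P(\text{level }j\text{ does not pass}\mid\text{it is reached})\le\min\{1,C_3\varepsilon_j/\gamma\}^{m_j}.\tag9$$

*The cost of testing.* By Theorems 4 and 5, a trial at level $j$ has loss at most
$$Cq_j+C\sqrt{n_j}+\gamma n_j\le Cq_j(1+\gamma/\varepsilon_j).$$
By (9) at level $j+1$, a level $j<J$ is reached with probability at most $2C_3\varepsilon_j/\gamma$. At the first level, $\gamma/\varepsilon_J\le C$. The expected loss of Step 2 is therefore at most $C\sum_jm_jq_j\le Cr$.

Let $\pi$ be the probability that no level passes. Step 3 has loss at most $G+C\sqrt V$. Hence
$$R_{\rm mix}\le Cr+(1-\pi)C_2\rho+\pi G.\tag{10}$$

*Part (a).* Subtracting $G$ from (10) gives $R_{\rm fix}\le Cr+(1-\pi)(C_2\rho-G)$. We are done if $G\ge C_2\rho$.

Otherwise $\gamma\le C_2\psi(\rho)\le A\varepsilon_j/4$ for every $j$. By Theorem 7(a) and $m_j\ge j+1$, level $j$ passes with probability at most
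$$(8d_j)^{-(j+1)}\le4^{-j}/d_j\le2^{-j}/d_0.$$
Thus $1-\pi\le2/d_0$. Since $r^2\ge\hat V$, we have
$$d_0=r\psi(r)\ge r\psi(\rho)=r\rho/\hat V\ge\rho/r.$$
So $(1-\pi)\rho\le2r$, which proves (a).

*Part (b).* Inequality (9) at level $0$ gives $\pi G\le C_3\hat V\psi(r)$. Also $r\le\rho\le\hat V\psi(r)$. Now (b) follows from (10).

*Part (c).* The case $G\le\rho$ follows from (10). For the other case, put $k=2^{j^*}$, so that $\ln(e\rho/r)\le k\le2\ln(e\rho/r)$. By (2),
$$\hat V\varepsilon_{j^*}\le2W(r)\qquad\text{and}\qquad \hat V\varepsilon_{j^*}\le k\rho^2/r.$$
If $G\ge2eC_3W(r)$, then $C_3\varepsilon_{j^*}/\gamma\le1/e$. Inequality (9) with $m_{j^*}=2k$ gives
$$\pi G\le C_3\hat V\varepsilon_{j^*}e^{1-2k}\le C_3\rho\,(ke^{-k})\Big(\frac\rho r e^{1-k}\Big)\le C_3\rho.$$
With (10), this proves (c). ∎

### 5.3 Optimality of the Trade-off

**Theorem 8.** Let $v$ satisfy the conditions of Theorem 2 and exceed a sufficiently large absolute constant. Compute $\psi$, $\rho$ and $W$ from $v$ and $K=B/(\delta v)$. Let $\bar R_{\rm fix}$ and $\bar R_{\rm mix}$ be a mechanism's worst regrets over all models with $v\le V\le2v$.

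(a) *(The frontier.)* Every mechanism has $\bar R_{\rm fix}\ge c\sqrt v$. For every $r\ge C\sqrt v$, including $r=\infty$,
$$\inf\{\bar R_{\rm mix}:\ \bar R_{\rm fix}\le r\}\ \asymp\ v\,\psi(\min\{r,\rho\}).$$

(b) *(The blind window.)* Suppose $\bar R_{\rm fix}\le r$, where $\sqrt v\le r\le\rho/96$. For every $g\in[\rho,cW(r)]$, some model with $v\le V\le2v$ and $G\asymp g$ has
$$R_{\rm mix}\ge c\min\{g,\ \rho(\rho/r)^{1/4}\}.$$

*Proof.* (a) The first claim is Theorem 2(a). The upper bound is Theorem 3, with $\alpha$ a small constant multiple of $r/\sqrt v$.

For the lower bound, let $r'=\bar R_{\rm fix}\le r$. If $r'\ge\rho/96$, then $\bar R_{\rm mix}\ge r'\ge c\,v\psi(\min\{r,\rho\})$ by (2). Otherwise apply Theorem 2(b) with $r'$ and $g=v\psi(r')$. This is allowed because $g\ge\rho\ge96r'$ and $g/v\le(r')^{-1/2}\le1/128$ for large $v$. Since $Q(g/v)=r'$, we obtain $\bar R_{\rm mix}\ge c\,v\psi(r')\ge c\,v\psi(\min\{r,\rho\})$.

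(b) We have $W(r)\le v^{3/4}\sqrt{\ln(ev)}$, so Theorem 2(b) applies to $g$. If $g\le v\psi(r)$, then $Q(g/v)\ge r$ and $R_{\rm mix}\ge cg$.

Now suppose $v\psi(r)<g\le c_0W(r)$, with $c_0\le1$. By (2), $g\ge\rho\sqrt{\rho/r}$ and $r/Q(g/v)\le c_0\ln(e\rho/r)$. For a small absolute $c_0$, Theorem 2(b) gives $R_{\rm mix}\ge cg(\rho/r)^{-1/4}\ge c\rho(\rho/r)^{1/4}$. ∎

When $\rho/r\to\infty$, part (b) shows that neither threshold in Theorem 3(c) can be improved by more than a constant factor. Substituting (1) gives the table in the introduction.

### 5.4 The Cost of an Infinite Price Range

**Theorem 9.** Fix $\delta>0$ and $B/N$, and let $N\to\infty$. The minimax value of $R_{\rm mix}$ over all models is $\Theta(\sqrt{N\log N})$. If $F$ is known to be constant from a fixed allowed price $\bar p$ onward, it is $O(\sqrt N)$. The constants here may depend on the fixed quantities.

*Proof.* For the upper bound, use Theorem 3 with $\alpha=\infty$. Since $KV=B/\delta$ and $V\le N$, formula (1) gives $\rho=O(\sqrt{N\log N})$. Models with $V<1$ have regret below one.

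For the lower bound, take $K=\max\{2,\lceil4B/(N\delta)\rceil\}$ and $v=B/(\delta K)$. Then apply Theorem 8(a) with $r=\infty$.

If $\bar p$ is known, run Step 1 of Algorithm 3 to obtain $u$. Then run MIX with every element of $\mathcal X$ capped at $\bar p/u$. Plans need no price above $\bar p$, so the comparator in Theorem 5 still exists. The sum in (7) is now at most $1+\bar p/\delta$. The same proof therefore gives loss $O(\varepsilon N+1/\varepsilon)$. Take $\varepsilon=N^{-1/2}$. ∎

The logarithm comes from the sum (4). Without a price range, a useful high price can hide at any of logarithmically many scales, and each scale is equally expensive to search.

## 6 Conclusion and Future Work

We have determined the worst-case trade-off between the fixed-price and mixture benchmarks up to absolute constants, under the market conditions of Theorem 8. The result confirms Hu and Zhang's view that pursuing the mixture requires extra exploration. It also shows that the conflict arises only when the gain from mixing lies in a specific window.

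We have not optimized the constants, which are large, and we have not tested the mechanism experimentally. Two theoretical questions remain. One is whether the same frontier holds for a fixed population arriving in random order. The other is what happens below the $\sqrt V$ scale when $U$ is replaced by the exact expected number of hires of the best fixed price.
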